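# Do full steps along $v^{-3}-v$ center? Two-cycles, non-termination and a slow-start algorithm for $P_*(\kappa)$ horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Asadi, Zangiabadi and Mansouri center their infeasible interior-point method by full steps based on the kernel function $\frac12(t-1/t)^2$. To first order, such a step reflects the centrality error without reducing it. We classify its two-cycles for all $P_*(\kappa)$ problems. For monotone problems, the $\mu$-center attracts a neighborhood exactly when the problem is a $P$-matrix complementarity problem, and the error then decays like $k^{-1/2}$. For linear programming, the points that converge to a two-cycle have density one at the $\mu$-center. For every large $\kappa$ we give a problem with $n=2$ on which the published algorithm, with its own parameters and starting point, never terminates. Nevertheless, the direction yields a polynomial method with no centering steps. Given a bound on a solution, and in exact arithmetic, a smoothly started barrier update solves every solvable $P_*(\kappa)$ problem in $O((1+\kappa)^4n^2L^2)$ full steps, where $L$ is the logarithm of the required reduction.

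## 1 Introduction

Path-following interior-point methods (IPMs) rely on error correction. Each reduction of the barrier parameter disturbs centrality, and a Newton step removes most of the disturbance. This is the mechanism of the full-Newton step infeasible IPM of Roos [16] for linear programming (LP), and of its later version with one step per iteration [17]. It also underlies the unified analyses of Illés et al. [7] and Lee and Yun [9] for Darvay's transformed directions [4], and the improved dependence on $\kappa$ obtained by Ma et al. [13].

Kernel functions give other directions, which are usually combined with damped steps [15]. Liu and Chen [12] used the kernel $\frac12(t-1/t)^2$ for the feasibility step in LP. Asadi, Zangiabadi and Mansouri [1] used it, with full steps, for centering as well. Their Lemma 7 bounds the new proximity by $5.4247\sqrt{1+2\kappa}$ times the old one. This factor exceeds one, and the number of centering steps derived from it in [1, Sect. 7] is not positive. In fact, the derivative of their centering map at the $\mu$-center is $-I$.

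In this paper we ask what these centering steps converge to, and whether a direction that does not correct errors can follow the central path at all. We prove the following.

1. For all $\kappa$, the two-cycles correspond to complementary vectors in the null space of the constraints (Theorem 1).
2. For $\kappa=0$, the center is locally attracting if and only if there is no two-cycle, and the error is then of exact order $k^{-1/2}$ (Theorem 2).
3. For LP, the points that converge to a two-cycle have density one at the center (Theorem 3).
4. For large $\kappa$, the algorithm of [1] can run forever (Theorem 4). So its complexity theorem cannot be repaired with the published parameters.
5. With a different update schedule, the same full steps give a polynomial algorithm without centering (Theorem 5).

To our knowledge, the last result is the first valid polynomial bound for a full-step IPM whose step does not contract the centrality error. It is larger than the bound $O((1+\kappa)^2nL)$ available for contracting directions [9].

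Period-two behavior is known for long-step affine scaling [2, 6] and for gradient descent at its stability threshold [11]. The oscillation studied here also resembles the parasitic solution of the explicit midpoint rule [5]. We borrow the invariant-measure argument in Theorem 2 from population dynamics [18]. Theorem 5 adapts the exponentially accurate averaging of Neishtadt [14] and the flat start used in adiabatic theorems [10].

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z=(x,s)$ with
$$Qx+Rs=b,\qquad z\ge0,\qquad x^Ts=0. \tag{P}$$
Let $\mathcal L=\{(p,q):Qp+Rq=0\}$. We assume throughout that $(Q,R)$ is a $P_*(\kappa)$-pair, that is,
$$p^Tq\ge-4\kappa\sum_{i:\,p_iq_i>0}p_iq_i\qquad\text{for all }(p,q)\in\mathcal L. \tag{1}$$
The pair is *monotone* if $\kappa=0$, and *skew* if $p^Tq=0$ on $\mathcal L$. LP is skew, with $\mathcal L=\ker A\times\operatorname{range}A^T$. Put
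$$\mathcal C=\{(p,q)\in\mathcal L:pq=0\}.$$
We speak of a *$P$-pair* if $\mathcal C=\{0\}$. Under (1), this means that $\mathcal L$ is the graph of a $P$-matrix.

Sections 2 and 3 contain the algorithm of [1] and some tools. Section 4 treats the centering steps, and Sect. 5 the non-terminating example. The slow-start algorithm is analyzed in Sects. 6 and 7. Section 8 concludes.

Products, quotients and functions of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. We put $K=\sqrt{1+2\kappa}$. All computations are in exact arithmetic.

## 2 Preliminaries

### 2.1 The perturbed problems

Suppose that (P) has a solution $z^*$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Put
$$x^0=\rho_pe,\qquad s^0=\rho_de,\qquad \mu^0=\rho_p\rho_d,\qquad r^0=b-Qx^0-Rs^0.$$
For $0<\nu\le1$, let $\mathcal F_\nu$ be the set of positive solutions of
$$b-Qx-Rs=\nu r^0. \tag{$P_\nu$}$$
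It contains $\nu z^0+(1-\nu)z^*$. Hence for each $\mu>0$ it contains a unique point with $xs=\mu e$, the $\mu$-center [8, 19]. The algorithms keep $\mu=\nu\mu^0$.

### 2.2 Search directions

For $z\in\mathcal F_\nu$ we write
$$w=v^2=\frac{xs}{\mu},\qquad u=\log w,\qquad f=w^{-1}-w,\qquad \delta=\|f\|.$$
The step of [1] is $z^+=z+\Delta z$, where
$$Q\Delta x+R\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=\mu f. \tag{2}$$
It is followed by multiplying $\mu$ and $\nu$ by $1-\theta$. With $c=\Delta x\Delta s/\mu$, we get
$$(1-\theta)w^+=w^{-1}+c. \tag{3}$$
For $\theta>0$ this is a *feasibility step*. For $\theta=0$ it is a *centering step*, and we write $z^+=Tz$.

The algorithm of [1] starts at $z^0$. While $\max(x^Ts,\nu\|r^0\|)\ge\varepsilon$, it takes one feasibility step, and then takes centering steps as long as $\delta\ge\tau$. Its parameters are
$$\tau=\frac1{10K^4},\qquad\theta=\frac1{20n(1+K)^2K^4}. \tag{4}$$

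## 3 Some useful tools

The first lemma collects standard facts (cf. [8]).

**Lemma 1**

(i) *If $(p,q)\in\mathcal L$ and $pq\le0$, then $pq=0$.*

(ii) *For vectors $a,a'>0$, the map $(p,q)\mapsto ap+a'q$ is a bijection from $\mathcal L$ to $\mathbb R^n$.*

(iii) *On $\mathcal L$ we have $\|(p,q)\|\le K\|p+q\|$.*

(iv) *If $z,\bar z\ge0$ and $z-\bar z\in\mathcal L$, then $\bar s^Tx+\bar x^Ts\le(1+4\kappa)(x^Ts+\bar x^T\bar s)$.*

*Proof* Part (i) is immediate from (1). It makes the map in (ii) injective, and $\dim\mathcal L\ge n$. For (iii), use $p_iq_i\le(p_i+q_i)^2/4$ in (1). For (iv), use $(x-\bar x)(s-\bar s)\le xs+\bar x\bar s$ in (1). □

By (ii), $z\mapsto xs$ is an injective local diffeomorphism on $\mathcal F_\nu$. By (iv), the sublevel sets of $\delta$ are compact subsets of $\mathcal F_\nu$. Dividing the variables by the coordinates of a center preserves (1), monotonicity, skewness and the steps (2).

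The next identity is the basis of Sects. 4 and 5.

**Lemma 2** *Let $z$ and $z^+=Tz$ be positive, and let $z^{++}=Tz^+$. Then*
$$s^+(x^{++}-x)+x^+(s^{++}-s)=\mu\,c\,\frac{w^+-w}{w^+}. \tag{5}$$

*Proof* By (2) and (3), $s^+\Delta x+x^+\Delta s=\mu(w^+-w+c)$. Add the second equation of (2) at $z^+$, whose right side is $\mu(1/w^+-w^+)$. Then use $1/w^+-w=-cw/w^+$. □

For the local analysis, fix $\nu$ and $\mu$, and scale so that $\mu=1$ and the center is $(e,e)$. For $d\in\mathbb R^n$, let $(p(d),q(d))$ be the element of $\mathcal L$ with $p+q=d$, and put $c(d)=p(d)q(d)$. For $z_k=T^kz_0$ define
$$d_k=(-1)^k(\Delta x_k+\Delta s_k).$$
Then $c_k=c(d_k)$. In the next lemma and in Sect. 4, constants may depend on the problem, $\nu$ and $\mu$.

**Lemma 3** *If $\delta_k$ is small enough, then $z_{k+1}>0$, $d_k=(-1)^kf_k+O(\delta_k^2)$, and*
$$d_{k+1}=d_k-d_k\,c(d_k)+O(\|d_k\|^2\|c(d_k)\|),\qquad z_{k+2}-z_k=O(\|d_k\|\,\|c(d_k)\|). \tag{6}$$

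*Proof* Both $z_k$ and $z_{k+1}$ are within $O(\delta_k)$ of the center, so (2) gives the formula for $d_k$. The vector $z_{k+2}-z_k\in\mathcal L$ has components summing to $(-1)^k(d_k-d_{k+1})$. Hence the left side of (5) is $(-1)^k(I+O(\delta_k))(d_k-d_{k+1})$. The right side is $c(d_k)\big((-1)^kd_k+O(\delta_k^2)\big)$. □

## 4 Analysis of the centering steps

Write $\mathcal F=\mathcal F_\nu$. The only fixed point of $T$ is the center. A *two-cycle* is a pair $z\ne Tz$ in $\mathcal F$ with $T^2z=z$.

### 4.1 The two-cycles

**Theorem 1** *A point $z\in\mathcal F$ satisfies $Tz>0$ and $T^2z=z$ if and only if $Tz-z\in\mathcal C$. For each $(p,q)\in\mathcal C\cap(\mathcal F-\mathcal F)$ there is exactly one $z\in\mathcal F$ with $Tz=z+(p,q)$. Thus a $P$-pair has no two-cycle. Every other $P_*(\kappa)$-pair has two-cycles with any prescribed value $\delta>0$.*

*Proof* If $c=0$, then in each coordinate only one of $x_i,s_i$ moves. So $Tz>0$ by (3), and (5) with Lemma 1(ii) gives $T^2z=z$.

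Conversely, let $T^2z=z$. By (5), for each $i$ either $c_i=0$ or $w_i^+=w_i$. In the second case $(s_i+s_i^+)\Delta x_i+(x_i+x_i^+)\Delta s_i=0$, so $c_i\le0$. Lemma 1(i) gives $c=0$.

For $(p,q)\in\mathcal C$ and $t\ge0$, the equation $Tz=z+t(p,q)$ is equivalent to
$$z,\ z+t(p,q)\in\mathcal F,\qquad x(x+tp)\,s(s+tq)=\mu^2e. \tag{7}$$
Take logarithms. Lemma 1(ii) and the mean value theorem give uniqueness. The implicit function theorem shows that the set of $t$ for which (7) is solvable is relatively open, and that the solution is continuous in $t$. This set contains $0$.

Let $\bar z$ and $\bar z+(p,q)$ lie in $\mathcal F$. For $t\in[0,1]$, apply Lemma 1(iv) to the componentwise minima $\min(z,z+t(p,q))$ and $\min(\bar z,\bar z+t(p,q))$, whose difference is $z-\bar z$. The complementary products of the first vector are at most $\mu$. The second vector is bounded and bounded away from zero. So the solutions of (7) are bounded, and (7) keeps both points away from the boundary. The set of admissible $t\in[0,1]$ is therefore closed, and it contains $1$.

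Finally, let $(p,q)\ne0$, and let $t$ increase to its supremum subject to $t(p,q)\in\mathcal F-\mathcal F$. Both points of the cycle have the same $\delta$, since $w^+=1/w$. If $\delta$ stayed bounded, they would stay in a compact subset of $\mathcal F$. The supremum would then be attained, although $\mathcal F-\mathcal F$ is open in $\mathcal L$. So $\delta$ takes all positive values. □

### 4.2 Monotone problems

For $y=p+q$ with $y_i\neq0$, we will use the identity
$$\frac{p_iq_i}{y_i}=q_i-\frac{q_i^2}{y_i}=p_i-\frac{p_i^2}{y_i}. \tag{8}$$

**Theorem 2** *Let $(Q,R)$ be monotone. The center attracts all points of some neighborhood under $T$ if and only if $(Q,R)$ is a $P$-pair. In that case there are $C,\delta_*>0$ such that $0<\delta_0\le\delta_*$ implies that all iterates are positive and*
$$C^{-1}\le\delta_k\,(\delta_0^{-2}+k)^{1/2}\le C\qquad(k\ge0).$$

*Proof* Necessity follows from Theorem 1. For a $P$-pair, consider the homogeneous equation
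$$\dot d=-d\,c(d)/\|d\|^2. \tag{9}$$
Put $y=d/\|d\|$ and $\Lambda(y)=\sum_iy_i^2c_i(y)$. Then
$$\dot y_i=y_i\big(\Lambda(y)-c_i(y)\big),\qquad \frac{d}{dt}\log\|d\|=-\Lambda(y).$$
We claim that $\lambda:=\int\Lambda\,dm>0$ for every ergodic invariant probability measure $m$ of this flow on the sphere.

The flow preserves signs, so almost all $y$ have the same sign pattern, with support $S$ say. Let $V>0$ be a smooth function on this face, with $\dot V/V$ bounded on an invariant set of full measure. Then
$$\int \dot V/V\,dm=0.$$
Indeed, by Birkhoff's theorem the integral is the almost sure limit of $t^{-1}\log V(y(t))$, and by Poincaré recurrence this limit is zero.

Taking $V=|y_i|$ gives $\int c_i\,dm=\lambda$ for $i\in S$. For $i\notin S$ we have $c_i=-p_i^2$, where $p=p(y)$ and $q=q(y)$. Hence
$$0\le\int p^Tq\,dm=|S|\lambda-\sum_{i\notin S}\int p_i^2\,dm,$$
and $\lambda\ge0$.

Suppose that $\lambda=0$. On the support of $m$ we then have $p^Tq=0$, and $p_i=q_i=0$ for $i\notin S$. The form $p^Tq$ is positive semidefinite on $\mathcal L$, so there $\xi^Tq+\zeta^Tp=0$ for all $(\xi,\zeta)\in\mathcal L$.

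Every $P$-matrix maps some positive vector to a positive vector [3, Sect. 3.3], and conjugation by a diagonal sign matrix preserves $P$-matrices. So we can choose $(\xi,\zeta)\in\mathcal L$ with $\xi_iy_i>0$ and $\zeta_iy_i>0$ for $i\in S$. For $V=\sum_{i\in S}(\xi_i+\zeta_i)/y_i$, identity (8) gives, on the support of $m$,
$$\frac{\dot V}{V}=-\Lambda-\frac1V\sum_{i\in S}\frac{\xi_iq_i^2+\zeta_ip_i^2}{y_i}.$$
The subtracted term is bounded and strictly positive. Integration gives $\lambda<0$, a contradiction. This proves the claim.

Consequently there is a time $t_*$ in which every solution of (9) shrinks by a factor of at least four. Otherwise, averages over longer and longer orbit segments would have a weak limit that is invariant and has $\int\Lambda\le0$. This contradicts the claim, by ergodic decomposition.

By (6), one centering step is an Euler step of length $\|d_k\|^2$ for (9), with an additional error $O(\|d_k\|^4)$. After division by $\|d_k\|$, the convergence theorem for Euler's method applies on $[0,t_*]$. So if $\|d_k\|$ is small, the norm is at least halved after $O(\|d_k\|^{-2})$ steps, and it stays $O(\|d_k\|)$ meanwhile. Summing these step counts gives the upper bound. The lower bound follows from $\|d_{k+1}\|^{-2}\le\|d_k\|^{-2}+O(1)$. □

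### 4.3 Linear programming

For skew pairs, the product of the centrality errors is nearly conserved for all time.

**Theorem 3** *Let $(Q,R)$ be skew, and let $\alpha,\beta\in(0,1)$. There is $\delta_*>0$ with the following property. If $0<\delta_0\le\delta_*$ and $\min_i|f_{0,i}|\ge\alpha\delta_0$, then all iterates are positive and converge to a two-cycle. Moreover, for all $k$, the vector $(-1)^kf_k$ has the signs of $f_0$, and*
$$1-\beta\le\prod_{i=1}^n\frac{|f_{k,i}|}{|f_{0,i}|}\le1+\beta.$$
*In particular, the points that converge to a two-cycle have Lebesgue density one at the center.*

*Proof* Put $y_k=d_k/\delta_0$. While $y_k$ is bounded, (6) reads
$$y_{k+1}=y_k-\delta_0^2\,y_kc(y_k)+O(\delta_0^3\|c(y_k)\|). \tag{10}$$
Fix the sign vector $\sigma$ of $f_0$. We first study $\dot y=-y\,c(y)$, with initial values in the compact set $\{\|y\|=1,\ \sigma y\ge\alpha e\}$. Since $\sum_ic_i(y)=0$, the product $\prod_i|y_i|$ is constant.

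Tucker's theorem [20] states that a subspace and its orthogonal complement contain nonnegative vectors whose sum is positive. Apply it to $\{(\sigma p,\sigma q):(p,q)\in\mathcal L\}$. By skewness, the complement of this subspace is obtained by exchanging the two blocks. Exchanging the blocks of the second vector and adding it to the first, we obtain $(\xi,\zeta)\in\mathcal L$ with
$$\sigma\xi\ge0,\qquad\sigma\zeta\ge0,\qquad\sigma(\xi+\zeta)>0.$$
Since $\xi^T\zeta=0$, we have $\xi\zeta=0$.

Define a linear map $m=Ey$ by $m_i=q_i(y)$ if $\xi_i\ne0$, and $m_i=p_i(y)$ otherwise. Skewness gives
$$c(y)=m(y-m),\qquad(\xi+\zeta)^Tm=0,\qquad y^TEy=\|Ey\|^2. \tag{11}$$
For $V=\sum_i(\xi_i+\zeta_i)/y_i>0$, we get from (8) and (11)
$$\dot V=-\sum_i\frac{\xi_i+\zeta_i}{y_i}\,m_i^2\le0.$$
So every $|y_i|$ is bounded below. As the product is constant, every $|y_i|$ is also bounded above. All the orbits thus lie in one compact subset $\mathcal K$ of the open orthant, and $\int_0^\infty\|m\|^2dt\le C$.

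Let $\omega>0$ be small. Each orbit reaches a point $\bar y\in\mathcal K$ with $\|E\bar y\|\le\omega$ by time $C/\omega^2$. For small $\delta_0$, the Euler scheme (10) follows the orbit from $f_0/\delta_0$ within distance $\omega$ up to this point.

Put $U=\operatorname{diag}(\bar y)$. While $\|y_k-\bar y\|\le\sqrt\omega$, equations (10) and (11) give
$$m_{k+1}=m_k-\delta_0^2EU^2m_k+O\big(\delta_0^2(\sqrt\omega+\delta_0)\|m_k\|\big).$$
Using the last identity in (11), we find
$$\|Um_{k+1}\|^2=\|Um_k\|^2-2\delta_0^2\|EU^2m_k\|^2+O\big(\delta_0^2(\sqrt\omega+\delta_0)\|m_k\|^2\big).$$
That identity also gives $E+E^T=2E^TE$, so $\ker E\perp\operatorname{range}E$. For $0\ne m\in\operatorname{range}E$ we have $m^TU^2m>0$, and hence $EU^2m\ne0$. By compactness, $\|EU^2m\|\ge\|m\|/C$ on $\operatorname{range}E$, uniformly in $\bar y\in\mathcal K$.

Therefore $\|Um_k\|$ decreases by a factor $1-\delta_0^2/C'$ in each step. By (10), the total remaining movement of $y_k$ is $O(\omega)$. So $y_k$ never leaves the ball, and it converges to a nonzero vector with $c=0$. By (6), $\sum_k\|z_{k+2}-z_k\|<\infty$, and the limit is a two-cycle by Theorem 1.

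All vectors $(-1)^kf_k/\delta_0=y_k+O(\delta_0)$ are within $O(\omega)$ of the continuous orbit. For small $\omega$, this gives the signs and the product bound. The density statement follows by letting $\alpha\to0$, because $z\mapsto f$ is a local diffeomorphism. □

Centering can even increase the proximity by an arbitrary factor. Take an LP with scaled constraint matrix $A=(-\eta,1)$, $\eta>0$, and start with $f_0$ a small positive multiple of $(1,1)$. The limit of $d_k$ is positive and has $c=0$, so it is a multiple of $(1,\eta)$. Conservation of the product gives $\delta_\infty/\delta_0\to\sqrt{(\eta+1/\eta)/2}$ as $\delta_0\to0$.

## 5 A problem on which the algorithm does not terminate

The algorithm of [1] starts exactly at a center, so Sect. 4 alone does not show that it fails. Put $N=1+4\kappa$ and $\gamma=10N^{1/3}$, and consider the HLCP with equations
$$s_1=\gamma x_2,\qquad s_2=-\frac\gamma N\,x_1. \tag{12}$$
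On $\mathcal L$ we have $p_1q_1=-Np_2q_2$, so (1) holds. Since $z^*=0$ is a solution, we may take $\rho_p=\rho_d=1$. Then $\mu=\nu$.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform over the iterations. By (4),
$$\tau\sim0.4N^{-2},\qquad\tau\sim2N\theta,\qquad\tau^2=o(\theta).$$

### 5.1 The effect of one step

The perturbed equations are $s_1=\nu+\gamma(x_2-\nu)$ and $s_2=\nu-(\gamma/N)(x_1-\nu)$. Let $\nu\ge0.9$ and $\delta\le N^{-1/2}$. If $x_1>2$, then $s_2\le\nu$, so $x_2\ge w_2$ and $s_1\ge\nu-o(1)$. This gives $x_1\le1+o(1)$, a contradiction. Hence $x_1\le2$, and
$$s_2=\nu(1+o(1)),\qquad x_2=1+o(1),\qquad s_1=1+(\gamma-1)(1-\nu)+o(1). \tag{13}$$
We now write $p=\Delta x/x$, $q=\Delta s/s$ and $\phi=w^{-2}-e$. System (2) becomes $p+q=\phi$ together with
$$q_1=gp_2+\frac{\theta\nu(\gamma-1)}{s_1},\qquad q_2=-g'p_1-\frac{\theta\nu(1+\gamma/N)}{s_2}, \tag{14}$$
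where
$$g=\frac{\gamma x_2}{s_1},\qquad g'=\frac{\gamma x_1}{Ns_2}=\frac{g\,w_1}{Nw_2},\qquad gg'=o(1).$$
Let $h=-\log(1-\theta)$. Since $(1-\theta)w^+=w^{-1}(e+q)(e-qw^2)$, we have in each coordinate
$$u^+=-u+h-q(2u+q)+O\big(|q|(|u|+|q|)^2\big). \tag{15}$$

### 5.2 The first centering loop

**Lemma 4** *For large $N$, the algorithm enters a centering loop. At the first entry,*
$$1-\nu=\sqrt{0.0015}+o(1),\qquad\tau\le\delta\le\tau+4\theta,\qquad u_1>0,\qquad u_2=O(\theta).$$

*Proof* Consider the iterations $k=0,1,\dots$ while $\delta<\tau$ and $\nu\ge0.95$. Put $a=(-1)^k(u-\frac h2e)$. By (15), in each coordinate
$$a^+=(1+2q)a+(-1)^kq(q+h)+O\big(|q|(|u|+|q|)^2\big). \tag{16}$$
Assume inductively that $|u_1|\le\gamma\theta s_1^2$ has held so far. Then $g'\phi_1=O(\theta s_1/\gamma)$, because $\gamma^3=1000N$. Solving (14) gives
$$q_2=-\theta+O(\theta s_1/\gamma)+o(\theta+|u_2|).$$
As long as $|u_2|\le C_1\theta$, we thus have $|q_2|\le C\theta$, with $C$ independent of $C_1$ for large $N$. Since $k\theta\le1$, Gronwall's inequality in (16) bounds $|u_2|/\theta$ independently of $C_1$. Hence $u_2=O(\theta)$ throughout, and $a_2=-h/2+O(k\theta^2)$.

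By (13), $k\theta=O(s_1/\gamma)$. It follows that $p_2=\phi_2-q_2=\theta\big((-1)^k+O(s_1/\gamma)+o(1)\big)$, and so
$$q_1=\frac{\gamma\theta}{s_1}\big(1+(-1)^k+O(s_1/\gamma)+o(1)\big).$$
Let $B=a_1/s_1^2$. Since $s_1^+=(1+q_1)s_1$, equation (16) gives
$$B^+-B=\frac{(\gamma\theta)^2}{s_1^4}\big(2+2(-1)^k+o(1)\big)+O\Big(\frac{\gamma\theta^2}{s_1^3}\Big).$$
By (13), the sums over $k$ are Riemann sums in $s_1$ with mesh $(\gamma-1)\theta\nu$. The last term sums to $O(\theta)$, and we obtain
$$u_1=(-1)^k\gamma\theta s_1^2\Big(\tfrac23(1-s_1^{-3})+o(1)\Big). \tag{17}$$
This closes the induction.

For $1-\nu$ bounded away from zero, (17) gives
$$\frac\delta\tau=\frac{2000}{3}(1-\nu)^2+o(1).$$
So $\delta$ first reaches $\tau$ at the stated value of $\nu$. In that step, (15) reads $u^+=-u+he+O(\tau^2)$, whence $\delta^+\le\tau+4\theta$.

If $u_1^+$ were negative, then $\|u\|^2-\|u^+\|^2=(1+o(1))\theta\tau$. Since $\delta^2=4\|u\|^2+O(\tau^4)$, the preceding iterate would already have had $\delta\ge\tau$. So $u_1^+>0$. □

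### 5.3 The later centering loops

The next lemma shows that every loop that ends pushes $u_2$ in the same direction.

**Lemma 5** *Let $N$ be large. Suppose that a centering loop is entered with*
$$0.035\le1-\nu\le0.045,\qquad\tau\le\delta\le\tau+4\theta,\qquad u_1>0,\qquad|u_2|\le\tau/5.$$
*If the loop ends, then the next feasibility step leads to a point with $\tau\le\delta\le\tau+4\theta$ and $u_1>0$, at which $u_2$ has increased by $(1+o(1))\theta$. If $u_2\ge\tau/10$ at entry, the loop does not end.*

*Proof* At entry $u_1\ge\tau/3$. While $\delta\le N^{-1/2}$, (13) gives $20\le g\le30$, so $g'$ has exact order $1/N$. For a centering step, (14) becomes
$$(1+gg')p_1=\phi_1-g\phi_2,\qquad(1+gg')p_2=\phi_2+g'\phi_1. \tag{18}$$
Put $\chi=c_1=\gamma\Delta x_1\Delta x_2/\mu=w_1gp_1p_2$. Then $c_2=-\chi/N$.

Divide (5) by $x^+s^+$ and solve it as in (18). This gives
$$(x_i^{++}-x_i)/x_i^+=O(\delta|p_1p_2|)=O(\delta^2|p_i|).$$
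So the next displacement of $x_i$ is $-\Delta x_i(1+O(\delta^2))$, and $\chi^+=\chi(1+O(\delta^2))$. In particular, $\chi$ keeps its sign in the loop.

From (3) we have $w^{++}-w=c^+-cw/w^+$. Therefore
$$u_i^+=-u_i+c_i(1+O(\delta)),\qquad u_i^{++}=u_i-c_i\big(2u_i+O(\delta^2)\big). \tag{19}$$
Number the iterates of the loop from zero. At an even iterate with $u_1\ge\tau/3$ and $|u_2|\le\tau$, we get from (19) and $\delta^2=4\sum_i\sinh^2u_i$ that
$$(\delta^+)^2-\delta^2=-8\chi u_1(1+o(1)),\qquad(\delta^{++})^2-\delta^2=-16\chi u_1^2(1+o(1)). \tag{20}$$

*Case $\chi\le0$.* If $\chi=0$, we are on a two-cycle, and $\delta$ is constant. If $\chi<0$, the two right sides of (18) have opposite signs, which forces $|\phi_1|\le\max(g,1/g')|\phi_2|$.

As long as $|u_2|\le\tau$ at the even iterates, we thus have $u_1=O(N\tau)=O(1/N)$ and $\delta^2=O(\tau)$. By (19), $u_1$ increases along these iterates, so $\sum|\chi|=O(\log N)$. Again by (19), the total change of $u_2$ along them is $O(\tau\log N/N)$. So the bound $|u_2|\le\tau$ persists forever. By (20), $\delta$ never falls below its entry value, and the loop does not end.

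This case applies if $u_2\ge\tau/10$ at entry. Indeed, then $gu_2\ge2\tau$ and $0<u_1<\tau$, so $p_1>0>p_2$ by (18).

*Case $\chi>0$.* By (20), $\delta$ decreases along the even iterates, and each odd iterate has smaller $\delta$ than both its neighbors. So the loop can end only at an odd iterate.

Along the even iterates before the end, $\delta$ stays in $[\tau,\tau+4\theta]$. Hence (20) gives $\sum\chi=O(\theta/\tau)=O(1/N)$. By (19), $u_2$ changes along them by $O(\tau/N^2)=o(\theta)$, and $u_1\ge\tau/3$ persists.

Let $u'$ belong to the last even iterate. The exit point has $u=-u'+O(\tau^2)$. By (14) and (15), the next feasibility step gives
$$u''=u'+he+O(\tau^2).$$
Since $u_1'+u_2'\ge\tau/8$, the difference $\|u''\|^2-\|u'\|^2$ is positive and of order $\theta\tau$. So $\delta''\ge\tau$. Also $\delta''\le\tau+4\theta$, because the exit point has $\delta<\tau$. □

**Theorem 4** *For every sufficiently large $\kappa$ and every $\varepsilon\le1$, the algorithm of [1], with parameters (4) and starting point $x^0=s^0=e$, does not terminate on the solvable $P_*(\kappa)$-HLCP (12).*

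*Proof* Lemma 4 provides the hypotheses of Lemma 5. If the loops keep ending, then $u_2$ reaches $[\tau/10,\tau/5]$ after $O(\tau/\theta)=O(N)$ main iterations. Meanwhile $\nu$ changes by $o(1)$, and $x^Ts>1$. The loop entered at that point does not end. □

## 6 Analysis of the feasibility step with a slow start

The example suggests that the oscillation should be avoided from the outset. We keep the starting point and the steps (2), omit centering, and change only the sequence of values of $\theta$.

### 6.1 Description of the algorithm

Let $\eta_1>0$ be a small absolute constant, fixed in Lemma 7. Put
$$G=K^4n,\qquad\lambda=\frac{\eta_1}{G},\qquad L=\max\Big\{1,\ \log\frac{2\max\{n\mu^0,\|r^0\|\}}{\varepsilon}\Big\}.$$
Let $W=2J$ be the least even integer with $W\ge\max\{40,L/\lambda\}$. Define
$$t(k)=\lambda\log\frac{1+\exp(k/W-W)}{1+\exp(-W)},\qquad\nu_k=\exp(-t(k)). \tag{21}$$

> **Slow-start algorithm**
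>
> $z:=z^0$;
>
> **for** $k=0,1,\dots,2W^2$ **do**
>
> solve (2) with $\nu=\nu_k$, $\mu=\nu_k\mu^0$, $\theta=1-\nu_{k+1}/\nu_k$, and set $z:=z+\Delta z$.

In the analysis we scale so that $\rho_p=\rho_d=1$. Constants are now absolute. For $y=(y_x,y_s)$ we write $\Sigma y=y_x+y_s$.

### 6.2 The step in analytic coordinates

**Lemma 6** *There is $\eta_0>0$ and a holomorphic map $Y$ on the convex set*
$$\Omega=\{(t,u)\in\mathbb C\times\mathbb C^n:\ \operatorname{dist}(t,[0,\infty))<\eta_0/G,\ \|u\|<\eta_0/K^2\}$$
*with the following properties. It is real at real points, and $\exp Y$ satisfies $(P_\nu)$ with $\nu=\exp(-t)$. Moreover,*
$$\Sigma Y=u-te,\qquad\|\partial_tY\|=O(G/K),\qquad\|\partial_uY\|=O(K).$$

*Proof* Fix $t_0\ge0$. Let $\bar\nu=\exp(-t_0)$, and let $\bar z$ be the corresponding center. The point $\bar\nu z^0+(1-\bar\nu)z^*$ has entries at least $\bar\nu$ and complementary products at most $\bar\nu$. So Lemma 1(iv) gives $\|\bar z\|_1\le4nK^2$. For $\hat z=z^0-z^*$, whose entries lie in $[0,1]$, it follows that $\|\bar\nu\hat z/\bar z\|\le4nK^2$.

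Let $\Pi$ be the inverse of $\Sigma$ on the complexification of $\mathcal L/\bar z$. By Lemma 1(iii), $\|\Pi\|\le K$. Writing $Y=\log\bar z+\log(1+y)$, the required equations are equivalent to
$$y=(I-\Pi\Sigma)\frac{(\nu-\bar\nu)\hat z}{\bar z}+\Pi\Big(u-(t-t_0)e+\Sigma\big(y-\log(1+y)\big)\Big). \tag{22}$$
On the ball $\|y\|\le1/(8K)$, the right side has Lipschitz constant below $1/2$. For $|t-t_0|<3\eta_0/G$ and $\|u\|<3\eta_0/K^2$, its value at $y=0$ has norm $O(\eta_0/K)$. For small $\eta_0$ there is thus a unique fixed point in the ball. It is holomorphic in $(t,u)$ and real at real points.

Local solutions for different $t_0$ agree at common real points, because $z\mapsto xs$ is injective on positive solutions. By the identity theorem they agree on their overlaps. Since $\|Y-\log\bar z\|\le1/K$, Cauchy's estimates give the derivative bounds. □

Let $(t,u)$ and $(t+h,u^+)$ lie in $\Omega$, and put $D=Y(t+h,u^+)-Y(t,u)$. For real arguments, the two points $\exp Y$ are joined by a step (2) exactly when $\Sigma(\exp D-1)=\exp(-2u)-1$. Let $\varphi(a)=\exp a-1-a$. Since $\Sigma D=u^+-u-he$, this condition reads
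$$u^++u=F(u,u^+):=he+\varphi(-2u)-\Sigma\varphi(D). \tag{23}$$

We extend (21) to complex $k$ with $|\operatorname{Im}k|\le W$. Put
$$h(k)=t(k+1)-t(k),\qquad\bar h=\frac\lambda W,\qquad\varrho=\frac{8G\bar h}{K^2}=\frac{8\eta_1}{K^2W},\qquad\ell=\frac1{100W}.$$
On this strip $\exp(k/W-W)$ has positive real part. Hence $\operatorname{dist}(t(k),[0,\infty))\le2\lambda$ and $|h(k)|\le\bar h$. For real $k\le W$, we also have $h(k)\le\bar h\exp(2-W)$. Let $F_k$ denote $F$ with $t=t(k)$ and $h=h(k)$.

**Lemma 7** *If $\eta_1$ is small enough, then $F_k$ is defined for $\|u\|,\|u^+\|\le2\varrho$, and is $\ell$-Lipschitz in each argument there. Moreover,*
$$\|F_k(0,0)\|\le\frac{\varrho\,|h(k)|}{2\bar h}.$$

*Proof* For small $\eta_1$ the arguments lie in $\Omega$. Lemma 6 gives $\|D\|=O(K\varrho)$. So both partial derivatives of $F_k$ have norm $O(K^2\varrho)=O(\eta_1/W)$.

At $u=u^+=0$, we have $\|F_k\|\le\sqrt n\,|h|+O(G^2|h|^2/K^2)$. Since $\sqrt n\le G/K^2$, this is at most $\big(\frac18+O(\eta_1)\big)\varrho|h|/\bar h$. □

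### 6.3 A nearly exact solution without oscillation

**Lemma 8** *There are real vectors $U(k)$, $k\ge0$, with $\|U(k)\|\le\varrho/2$ and $\|U(0)\|\le2^{1-J}\varrho$, such that*
$$\big\|U(k+1)+U(k)-F_k(U(k),U(k+1))\big\|\le2^{-J-1}\varrho.$$

*Proof* Put $U_0=0$ and
$$U_{j+1}(k)=\tfrac12\Big(F_k\big(U_j(k),U_j(k+1)\big)-\big(U_j(k+1)-U_j(k)\big)\Big).$$
Let $V_j=U_{j+1}-U_j$, and let $M_j$ be the supremum of $\|V_j\|$ on the strip $|\operatorname{Im}k|\le W-2j$. By Lemma 7, $M_0\le\varrho/4$.

On the next smaller strip, Cauchy's estimate on discs of radius two gives $\|V_j(k+1)-V_j(k)\|\le M_j/2$. Hence
$$M_{j+1}\le\tfrac12\big(2\ell+\tfrac12\big)M_j\le\tfrac12M_j.$$
By induction, for $j\le J$ the function $U_{j+1}$ is defined and bounded by $\varrho/2$ on the $j$th strip, and $M_j\le2^{-j-2}\varrho$. Take $U=U_J$. The defect in the statement equals $\|2V_J(k)\|$, which gives the last bound.

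Finally, let $m_j$ be the maximum of $\|U_j(k)\|$ over $k=0,\dots,J-j$. Lemma 7 and the bound on $h(k)$ for $k\le W$ give
$$m_{j+1}\le2m_j+\tfrac14\varrho\exp(2-2J).$$
So $\|U(0)\|=m_J\le2^{J-2}\varrho\exp(2-2J)\le2^{1-J}\varrho$. □

## 7 Complexity analysis

The steps may amplify an error exponentially in $W$. The errors in Lemma 8 are exponentially small in $W$ at a faster rate, and this yields the main algorithmic result.

**Theorem 5** *Suppose that the $P_*(\kappa)$-HLCP has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Then all iterates of the slow-start algorithm are positive and satisfy $\delta=O(1/(K^2W))$. After*
$$2W^2+1=O\big((1+\kappa)^4n^2L^2\big)$$
*full steps, $x^Ts\le\varepsilon$ and $\|b-Qx-Rs\|\le\varepsilon$.*

*If instead $z^0$ is a strictly feasible point of (P) with $x^0s^0=\mu^0e$, the same conclusions hold with $G=K^2\sqrt n$ and $O((1+\kappa)^2nL^2)$ steps.*

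*Proof* We show by induction that $z_k=\exp Y(t(k),u_k)$ with $\|u_k\|\le\varrho$. This holds for $k=0$, with $u_0=0$.

Given $u_k$, Lemma 7 shows that $u^+\mapsto F_k(u_k,u^+)-u_k$ is a contraction of the real ball of radius $2\varrho$ into itself. Its fixed point $u_{k+1}$ satisfies (23). The solution of (2) is unique, so $z_{k+1}=\exp Y(t(k+1),u_{k+1})>0$.

Put $E_k=\|u_k-U(k)\|$. Lemmas 7 and 8 give
$$E_{k+1}\le E_k+\ell(E_k+E_{k+1})+2^{-J-1}\varrho.$$
Hence $E_{k+1}\le\exp(3\ell)(E_k+2^{-J}\varrho)$. For $k\le2W^2+1\le3W^2$ and $W\ge40$, it follows that
$$E_k\le(2+3W^2)\exp(0.09W)\,2^{-W/2}\varrho\le\varrho/2.$$
Thus $\|u_{k+1}\|\le\varrho$, which completes the induction. In particular, $\delta_k\le3\varrho$.

By (21), $t(2W^2+1)\ge\lambda W\ge L$. In the original scaling, the final residual is $\nu r^0$ and the final gap is at most $2n\nu\mu^0$. Both are at most $\varepsilon$ in norm.

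For a feasible central start, scale by $z^0$. The first term of (22) is then absent, so Lemma 6 holds with $G=K^2\sqrt n$. The remaining arguments use only $G\ge K^2\sqrt n$. □

## 8 Concluding remarks and further research

The direction $v^{-3}-v$ is exactly twice the Newton direction for the equation $w^2=e$. Halving the centering step therefore restores local quadratic convergence, and this is the practical repair of the method in [1]. With full steps the method can fail, but Theorem 5 shows that a polynomial bound does not require any contraction. That theorem is not a practical recommendation, since its first updates are exponentially small in $W$ and its proof does not cover fixed precision.

Three questions remain open. Theorem 2 is proved only for $\kappa=0$, and we do not know whether the center is locally attracting for every $P$-pair. Theorem 4 needs large $\kappa$, and we have no non-terminating LP instance for the standard starting point. Finally, we have not shown that the slow start is necessary: a constant, inverse-polynomial $\theta$ smaller than that in (4) might suffice.
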